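# ASYNCHRONOUS INCREMENTAL SUBGRADIENT METHODS WITH MEMORYLESS PROCESSORS: A SHARP TWO-THIRDS LAW

Claude

*Autonomous unpublished manuscript*

We study the distributed asynchronous subgradient method of Nedić, Bertsekas, and Borkar, with a constant stepsize $\alpha$, for a sum of $m$ convex $C$-Lipschitz functions on a closed convex set. With $M$ processors, the known error bounds grow linearly in $M$. We show that if all processors are kept busy, return exact subgradients, and are equally likely to report next, then the growth is only $M^{2/3}$. The long-run average error is $O(m\alpha C^2(m+M^{2/3}))$ with probability 1 for cyclic selection of the components, and $O(m\alpha C^2M^{2/3})$ in expectation for random selection. An example in dimension $2M^2$, with an unfavorable choice of subgradients, shows that the exponent $2/3$ is exact. We also determine the cost of biased reporting and of inexact subgradients. In this general form, the result contains the original error bound up to a numerical factor.

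## 1. Introduction

Consider the problem

$$\text{minimize } f(x)=\sum_{i=1}^m f_i(x)\qquad\text{subject to } x\in X, \tag{1}$$

where the functions $f_i:\Re^n\to\Re$ are convex and possibly nondifferentiable, and $X$ is nonempty, closed, and convex. Let $f^*$ denote the optimal value.

In the method of Nedić, Bertsekas, and Borkar [12], a coordinator steps along each component subgradient when it arrives, however old it may be. Suppose that the subgradients are bounded by $C$, the indices are issued cyclically, no subgradient is more than $D$ steps old, and none is used more than $T$ places out of turn. For a constant stepsize $\alpha$ and finite $f^*$, Prop. 2.1 of [12] gives

$$\liminf_{t\to\infty}f(x(t))\le f^*+m\alpha C^2\left(\tfrac12+m+2D+T\right). \tag{2}$$

Our aim is to reduce the part of this error that is due to asynchrony.

We describe the computing system as follows. At time $t$, each of $M$ processors is working on a vector, which we denote by $g_p(t)$ for processor $p$. One processor $p(t)$ reports, and the coordinator sets

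$$x(t+1)=\mathcal P_X\big[x(t)-\alpha g_{p(t)}(t)\big], \tag{3}$$

where $\mathcal P_X$ is the projection on $X$. That processor then receives $x(t+1)$ and an index $j(t)$, and starts to compute a subgradient $h(t)$ of $f_{j(t)}$ at $x(t+1)$. Thus $g_{p(t)}(t+1)=h(t)$, and the other vectors are unchanged. The indices follow one of the two rules of [12]:

1. The *cyclic rule*: each block $j(km),\dots,j(km+m-1)$ is a permutation of $1,\dots,m$.
2. The *random rule*: given the past, $j(t)$ is uniform on $\{1,\dots,m\}$.

In this system any bound on the delays satisfies $D\ge M-1$, so (2) is at least linear in $M$. The later analyses of this iteration for nondifferentiable problems that we know of have the same feature. Langford, Smola, and Zinkevich [7] treat a fixed delay. Quanrud and Khashabi [13] and Joulani, György, and Szepesvári [5] replace the largest delay by the average delay, which is again of order $M$. The closest result is by Mishchenko, Bach, Even, and Woodworth [10], who allow arbitrary delays. For unconstrained Lipschitz problems with random sampling, they obtain an error term proportional to $\alpha M$, and hence a rate of order $\sqrt{M/N}$ after $N$ updates. Since $M$ processors make $M$ times as many updates as one, this rate shows no gain from parallelism.

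Delays are known to be less harmful for differentiable problems; see Agarwal and Duchi [1], Arjevani, Shamir, and Srebro [2], and Stich and Karimireddy [14]. For the separate question of reducing the term $m$ in (2) by random permutations, see Koren, Livni, Mansour, and Sherman [6] and Liu and Zhou [9].

We call the processors *memoryless* if, given the past, $p(t)$ is uniform on $\{1,\dots,M\}$. This is the case when the computing times are exponential with a common mean, and are independent of each other and of the data. The delays are then unbounded and have mean $M-1$. Nevertheless, for Lipschitz components and exact subgradients, we prove that their contribution to the long-run average error is at most of order $m\alpha C^2M^{2/3}$, and that this order is attained. Under the random rule, for $N\ge M^{4/3}$, the rate becomes $M^{1/3}/\sqrt N$. The iteration is unchanged, and the upper bounds do not depend on the dimension.

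Our starting point is the observation of Mitliagkas, Zhang, Hadjis, and Ré [11] that, with exponential computing times, the *expected* update obeys a momentum recursion. This alone gives no error bound here, because subgradients do not commute with expectations, and because of the projection. We prove an energy inequality for the actual iterates. It compares each iterate with exponentially weighted averages of earlier and later ones, a device taken from the multiplier theory of Zames and Falb [15] (see Lessard, Recht, and Packard [8] for its use in optimization).

The exponent has a simple informal explanation. Over $\lambda$ steps, the mean of the pending subgradients changes by about $\lambda/M$, while the random order of the reports perturbs the average velocity by about $\lambda^{-1/2}$. The two effects balance at $\lambda=M^{2/3}$.

The gain requires nearly uniform reporting, and we quantify this requirement. Our lower bounds concern the long-run average error of iteration (3). They do not restrict coordinators that interrupt processors or discard old results, as in [3], and such coordinators may do better. We do not consider diminishing stepsizes, and we have not optimized the numerical constants.

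Sections 2 and 3 state the results for the cyclic and the random rule, respectively. The upper bounds are proved in Section 4, and the lower bound in Section 5.

## 2. Error Bounds for Cyclic Selection Rule

Let $\mathcal F_t$ be the history before step $t$. It includes the iterates and the vectors $g_p(\cdot)$ up to time $t$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $p(t)$. The point $x(0)\in X$ and the vectors $g_p(0)$ are deterministic. The choice of subgradients, and the choice of permutations in the cyclic rule, may depend on the history.

**Assumption 2.1:** There are scalars $C>0$, $\delta\ge0$, and $\epsilon\in[0,1]$ such that:

(a) Each $f_i$ is $C$-Lipschitz on $X$, and $\|g_p(t)\|\le C$ for all $p$ and $t$.

(b) For all $t$ and all $y\in X$,
$$f_{j(t)}(y)\ge f_{j(t)}(x(t+1))+h(t)'(y-x(t+1))-\alpha C^2\delta .$$

(c) For all $t$,
$$\frac12\sum_{p=1}^M\Big|P\{p(t)=p\mid\mathcal F_t\}-\frac1M\Big|\le\epsilon .$$

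Exact subgradients correspond to $\delta=0$, and memoryless processors to $\epsilon=0$. For $\epsilon=1$, part (c) imposes no restriction. No bound on the delays is assumed.

For a positive integer $\sigma$, define

$$\Lambda_\sigma=\sigma+M^{2/3}+\epsilon M+\sqrt{M\delta},\qquad \Gamma_\sigma=\frac\sigma3+\delta+\min\{M,\,1000\Lambda_\sigma\}.$$

**Proposition 2.1:** Let Assumption 2.1 hold, and let the cyclic rule be used.

(a) For every $y\in X$ and every positive multiple $N$ of $m$,
$$\frac1N\sum_{t=1}^NE\{f(x(t))\}\le f(y)+\frac{m\|x(0)-y\|^2}{\alpha N}+m\alpha C^2\Big(\Gamma_m+\frac{13M^2}N\Big).$$

(b) With probability 1,
$$\liminf_{t\to\infty}f(x(t))\le\limsup_{k\to\infty}\frac1{km}\sum_{t=1}^{km}f(x(t))\le f^*+m\alpha C^2\,\Gamma_m .$$
This includes the case $f^*=-\infty$.

For $\epsilon=\delta=0$, we have $\Gamma_m=O(m+M^{2/3})$. For $\delta=0$ and any $\epsilon$, we have $\Gamma_m\le m/3+M$. Since $D\ge M-1$, the bound is then smaller than (2) whenever both apply.

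**Remark 2.1:** The model of [12] also allows computations to start from old iterates. Proposition 2.1 covers that whole model, up to a numerical factor.

To see this, take a run satisfying the hypotheses of (2). Replace each $f_i$ by $\inf_y\{f_i(y)+C\|\cdot-y\|\}$. This function is convex, $C$-Lipschitz, and no larger than $f_i$. The values at the iterates are preserved, and the vectors used remain subgradients.

Number these vectors $0,1,\dots$ in cyclic order, and choose a multiple $M$ of $m$ with $T<M\le T+m$. Assign the first $M$ vectors to the processors, and assign vector $M+t$ to the processor freed at step $t$. Every vector is then assigned before it is needed. Vector $M+t$ is an exact subgradient at an iterate within $M+T+D$ steps of $x(t+1)$. Hence Assumption 2.1 holds with $\epsilon=1$ and $\delta=2(M+T+D)$, and $\Gamma_m=O(m+D+T)$.

**Remark 2.2:** Some hypothesis on the timing is needed to improve the order of $D$ in (2). Let $X=\Re^2$, $f_i(x)=|x_1|+|x_2|$, and $x(0)=(0,\alpha(D+1))$. In each block of $D+1$ steps, evaluate all subgradients at the first iterate of the block. Use $(-1,1)$ and $(1,-1)$ in alternate blocks. Then $f(x(t))-f^*=m\alpha(D+1)$ for all $t$.

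## 3. Error Bounds for Random Selection Rule

Under the random rule, $j(t)$ is uniform given $\mathcal G_t$. In this case $\Gamma_1$ takes the place of $\Gamma_m$.

**Proposition 3.1:** Let Assumption 2.1 hold, and let the random rule be used.

(a) For every $y\in X$ and $N\ge1$,
$$\frac1N\sum_{t=1}^NE\{f(x(t))\}\le f(y)+\frac{m\|x(0)-y\|^2}{\alpha N}+m\alpha C^2\Big(\Gamma_1+\frac{13M^2}N\Big).$$

(b) If $f^*$ is finite, then $\liminf_{t\to\infty}f(x(t))\le f^*+m\alpha C^2\Gamma_1$ with probability 1.

For example, let $\epsilon=\delta=0$ and $N\ge M^{4/3}$, and suppose that an optimal solution lies within distance $R$ of $x(0)$. With $\alpha=R/(CM^{1/3}\sqrt N)$, the average $\bar x$ of $x(1),\dots,x(N)$ satisfies

$$E\{f(\bar x)\}-f^*=O\big(mCR\,M^{1/3}/\sqrt N\big).$$

The number of updates per processor needed for a given, sufficiently small, guaranteed error is therefore reduced by a factor of order $M^{1/3}$, compared with a single processor.

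The next result shows that the dependence on each of $M$, $\epsilon$, and $\delta$ is of the right order.

**Proposition 3.2:** There are absolute constants $c>0$ and $M_0$ with the following property. Let $M\ge M_0$, $m\ge1$, $\alpha>0$, $C>0$, $\epsilon\in[0,1]$, and $\delta\ge0$. Then there exist a problem in dimension at most $2M^2$, with $X$ compact, and an execution of the method satisfying Assumption 2.1, such that under either selection rule

$$\lim_{N\to\infty}\frac1N\sum_{t=1}^Nf(x(t))\ge f^*+c\,m\alpha C^2\big(M^{2/3}+\epsilon M+\sqrt{M\delta}+\delta\big).$$

The limit exists with probability 1 and in the mean.

Thus, for the random rule, the worst-case long-run average error is determined up to an absolute constant. The same is true for the cyclic rule when $m\le M^{2/3}$. For larger $m$, we do not claim that the term $m$ in $\Gamma_m$ is sharp.

## 4. Proofs of the Upper Bounds

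We treat both rules together, with $\sigma=m$ for the cyclic rule and $\sigma=1$ for the random rule. Measuring $x$ in units of $\alpha C$ and function values in units of $\alpha C^2$, we may assume that $\alpha=C=1$. Write $F=f/m$, $x_t=x(t)$, $h_t=h(t)$, and

$$a_t=g_{p(t)}(t),\qquad v_t=\frac1M\sum_{p=1}^Mg_p(t),\qquad z_t=x_{t+1}-x_t .$$

The vectors $a_t,v_t,z_t,h_t$ have norm at most 1. The update of the pending vectors and the projection theorem give

$$h_t=a_t+M(v_{t+1}-v_t), \tag{4}$$

$$(a_t+z_t)'(y-x_{t+1})\ge0,\qquad\forall\,y\in X. \tag{5}$$

Put $\xi_t=a_t-E\{a_t\mid\mathcal F_t\}$. By Assumption 2.1(c),

$$a_t=v_t+\xi_t+b_t,\qquad \|b_t\|\le2\epsilon,\qquad E\{\|\xi_t\|^2\}\le1. \tag{6}$$

Let $(\varphi_t,\bar h_t)=(f_{j(t)},h_t)$ for the cyclic rule, and $(\varphi_t,\bar h_t)=(F,E\{h_t\mid\mathcal G_t\})$ for the random rule. In both cases $\varphi_t$ is convex and 1-Lipschitz on $X$, $\|\bar h_t\|\le1$, and

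$$\varphi_t(x_{t+1})-\varphi_t(y)\le\bar h_t'(x_{t+1}-y)+\delta\quad(y\in X),\qquad\sum_{t=k\sigma}^{(k+1)\sigma-1}\varphi_t=\sigma F. \tag{7}$$

Moreover, $E\{\bar h_t'y\}=E\{h_t'y\}$ for every bounded $\mathcal G_t$-measurable vector $y$.

Throughout, $N$ is a multiple of $\sigma$. The first lemma reduces the problem to an estimate of

$$Y_N=F(x_N)-F(x_0)-\sum_{t=0}^{N-1}v_t'z_t .$$

**Lemma 4.1:** For every $y\in X$,

$$\sum_{t=1}^N\big(F(x_t)-F(y)\big)\le\|x_0-y\|^2+4M^2+N\Big(\frac\sigma3+\delta\Big)+M\min\{N,Y_N\}+\sum_{t=0}^{N-1}(\bar h_t-h_t)'(x_{t+1}-y).$$

**Proof:** Let $R_t=\|x_t-y\|$. By (5),

$$a_t'(x_{t+1}-y)\le-z_t'(x_{t+1}-y)\le\tfrac12(R_t^2-R_{t+1}^2).$$

We also have

$$(v_{t+1}-v_t)'(x_{t+1}-y)=v_{t+1}'(x_{t+1}-y)-v_t'(x_t-y)-v_t'z_t .$$

Summing and using (4), we obtain

$$\sum_{t=0}^{N-1}h_t'(x_{t+1}-y)\le\tfrac12R_0^2-\tfrac12R_N^2+M(R_0+R_N)-M\sum_{t=0}^{N-1}v_t'z_t .$$

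Since $F$ is 1-Lipschitz, $-\sum_tv_t'z_t\le\min\{N,Y_N\}+R_0+R_N$. Using $2MR\le\frac12R^2+2M^2$ for $R=R_0$ and $R=R_N$, we see that the right-hand side above is at most $R_0^2+4M^2+M\min\{N,Y_N\}$.

Finally, let $s$ and $t$ range over one block of $\sigma$ steps. Then

$$\sum_sF(x_{s+1})=\frac1\sigma\sum_{s,t}\varphi_t(x_{s+1})\le\sum_t\varphi_t(x_{t+1})+\frac1\sigma\sum_{s,t}|s-t|\le\sum_t\varphi_t(x_{t+1})+\frac{\sigma^2}3 .$$

Summing over the blocks and applying (7) completes the proof. **Q.E.D.**

To estimate $Y_N$, we smooth the steps $z_t$ on the time scale $\lambda=\Lambda_\sigma$. Note that $\lambda\ge\sigma\ge1$. For the next two lemmas, set $x_t=x_0$ for $t<0$ and $x_t=x_N$ for $t>N$. Set the sequences $z,a,h,v,\xi,b$ to zero outside $\{0,\dots,N-1\}$. Then (5) and (6) hold for all integers $t$.

Let $\mathcal H$ be the Hilbert space of square-summable two-sided sequences of random vectors, with inner product $\langle y,\hat y\rangle=\sum_tE\{y_t'\hat y_t\}$. Let $S$ be the shift $(Sy)_t=y_{t-1}$, and let $\Delta=I-S$. Since $S$ is unitary,

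$$\langle y,\Delta y\rangle=\tfrac12\|\Delta y\|_{\mathcal H}^2. \tag{8}$$

Define the commuting operators

$$A=(I+\lambda\Delta)^{-1}=\frac1{1+\lambda}\sum_{l\ge0}\Big(\frac\lambda{1+\lambda}\Big)^lS^l,$$

$$B=(I-2\lambda\Delta)^{-1}=\frac1{2\lambda}\sum_{l\ge0}\Big(1-\frac1{2\lambda}\Big)^lS^{-l-1}.$$

Each has positive, decreasing weights that sum to 1. The operator $A$ averages over the present and the past, and $B$ over the future. Put

$$u=Az,\qquad w=Bu,\qquad r=\Delta w,\qquad\rho=\|r\|_{\mathcal H}/\sqrt N .$$

We may think of $u$ as a smoothed velocity and of $r$ as a smoothed acceleration. From the definitions,

$$z=u+\lambda\Delta u,\qquad u=w-2\lambda r,\qquad Bz-Az=3\lambda r. \tag{9}$$

In particular, $\|u_t\|\le1$ and $\|r_t\|\le2/(3\lambda)$ for all $t$.

**Lemma 4.2:** The following hold:

(a) $\langle a,r\rangle\ge\frac12\lambda N\rho^2$.

(b) $\langle\xi,u\rangle\le N/\lambda$ and $\langle\xi,r\rangle\le2N\rho/\sqrt\lambda+N/\lambda^2$.

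(c) $E\{F(x_N)-F(x_0)\}\le\langle h,u\rangle+36\lambda N\rho+N\delta/\lambda+2\lambda$.

**Proof:** (a) The weights of $A$ and $B$ are decreasing. By summation by parts, both $(Bz)_t$ and $-(Az)_t$ are therefore nonnegative combinations of vectors $x_s-x_{t+1}$. By (5) and (9), $(a_t+z_t)'r_t\ge0$, and hence $\langle a,r\rangle\ge-\langle z,r\rangle$.

By (9), $z=w-\lambda r-2\lambda^2\Delta r$. Applying (8) to $w$ and to $r$, we find

$$-\langle z,r\rangle=\big(\lambda-\tfrac12\big)\|r\|_{\mathcal H}^2+\lambda^2\|\Delta r\|_{\mathcal H}^2\ge\tfrac12\lambda N\rho^2 .$$

(b) For $s<t$, the vectors $z_s$ and $\xi_s$ are $\mathcal F_t$-measurable, so they are uncorrelated with $\xi_t$. The coefficient of $z_t$ is $(1+\lambda)^{-1}$ in $u_t$, and $(1+\lambda)^{-2}$ in $(A\Delta u)_t$. Neither expression involves later steps. Since $|\langle\xi,z\rangle|\le N$, we get

$$|\langle\xi,u\rangle|\le N/\lambda,\qquad|\langle\xi,A\Delta u\rangle|\le N/\lambda^2 .$$

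The squared weights of $A$ sum to $1/(1+2\lambda)$. By the orthogonality of the $\xi_t$, it follows that $\|A^*\xi\|_{\mathcal H}^2\le N/(1+2\lambda)$.

Now $\Delta u=r-2\lambda\Delta r$, so $(I+\lambda\Delta)r=\frac32r-\frac12\Delta u$. Equivalently,

$$r=\tfrac32Ar-\tfrac12A\Delta u .$$

Thus $\langle\xi,r\rangle\le\frac32\|A^*\xi\|_{\mathcal H}\|r\|_{\mathcal H}+N/(2\lambda^2)$, which gives the second estimate.

(c) Apply the averaging formula for $A$ to the iterates, and write $\tilde x=Ax$. Then $\tilde x_t\in X$, and

$$\tilde x_{t+1}-\tilde x_t=u_t,\qquad x_{t+1}=\tilde x_{t+1}+\lambda u_t .$$

Fix $t\in\{0,\dots,N-1\}$ and $s$ with $1\le t-s\le2\sigma-1$. Let $\theta=1/(\lambda+t-s+1)$, and put

$$\bar u=\theta(x_{t+1}-\tilde x_s)=\theta\Big(\lambda u_t+\sum_{l=s}^tu_l\Big),\qquad\omega_t=\sum_{l=1}^{2\sigma-1}\|u_t-u_{t-l}\| .$$

We have $\|\bar u-u_t\|\le\omega_t/\lambda$. The point $\tilde x_s+\bar u$ lies on the segment from $\tilde x_s$ to $x_{t+1}$. By the Lipschitz property, convexity, and (7),

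$$\begin{aligned}\varphi_t(\tilde x_{s+1})-\varphi_t(\tilde x_s)&\le\theta\big(\varphi_t(x_{t+1})-\varphi_t(\tilde x_s)\big)+\|u_s-\bar u\|\\&\le\bar h_t'\bar u+\theta\delta+\|u_s-\bar u\|\\&\le\bar h_t'u_t+\delta/\lambda+2\omega_t/\lambda+\|u_s-u_t\| .\end{aligned}$$

For $k\sigma\le t<(k+1)\sigma$, average this inequality over $(k-1)\sigma\le s<k\sigma$. Since $\lambda\ge\sigma$, we obtain

$$\frac1\sigma\big(\varphi_t(\tilde x_{k\sigma})-\varphi_t(\tilde x_{(k-1)\sigma})\big)\le\bar h_t'u_t+\frac\delta\lambda+\frac{3\omega_t}\sigma .$$

Sum over $t=0,\dots,N-1$. By (7), the left-hand side telescopes to $F(\tilde x_{N-\sigma})-F(x_0)$. Also, $\|\tilde x_{N-\sigma}-x_N\|\le\sigma+\lambda\le2\lambda$. Since $u_t$ is $\mathcal G_t$-measurable, $\sum_tE\{\bar h_t'u_t\}=\langle h,u\rangle$.

It remains to bound the terms $\omega_t$. From $u=w-2\lambda r$ and $r=\Delta w$, we have for $1\le l<2\sigma$

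$$\|u-S^lu\|_{\mathcal H}\le(l+4\lambda)\|r\|_{\mathcal H}\le6\lambda\sqrt N\rho .$$

The Cauchy–Schwarz inequality gives $\sum_{t=0}^{N-1}E\{\omega_t\}\le12\sigma\lambda N\rho$, and (c) follows. **Q.E.D.**

We now combine these estimates. The negative quadratic term supplied by part (a) absorbs all the terms that are linear in $\rho$.

**Lemma 4.3:** If $\lambda=\Lambda_\sigma\le M$, then $E\{Y_N\}\le1000N\lambda/M+9M$.

**Proof:** The definition of $\Lambda_\sigma$ implies

$$\max\Big\{\frac M{\sqrt\lambda},\,\epsilon M\Big\}\le\lambda,\qquad\max\Big\{\frac1\lambda,\,\frac M{\lambda^2},\,\frac\delta\lambda,\,\epsilon\Big\}\le\frac\lambda M. \tag{10}$$

Let $d=\Delta^*v$, so that $d_t=v_t-v_{t+1}$ for the truncated sequence $v$. By (4),

$$Md=a-h+Me,$$

where $e$ accounts for the truncation. It vanishes except at $t=-1$ and $t=N-1$, where its norm is at most 1. In particular, $\sum_t\|d_t\|\le2N/M+2$.

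Using $z=u+\lambda\Delta u$ and $v=h+Md-Me-\xi-b$, we have

$$-\langle v,z\rangle=-\langle h,u\rangle-M\langle d,u\rangle+\Big[M\langle e,u\rangle+\langle\xi+b,u\rangle-\lambda\langle d,u\rangle\Big]. \tag{11}$$

By Lemma 4.2(b) and (10), the expression in brackets is at most

$$2M+\frac N\lambda+2\epsilon N+\lambda\Big(\frac{2N}M+2\Big)\le\frac{5N\lambda}M+4M .$$

Next, $u=w-2\lambda r$ and $\langle d,w\rangle=\langle v,r\rangle$. Therefore

$$-M\langle d,u\rangle=-M\langle a,r\rangle+M\langle\xi+b,r\rangle+2\lambda\langle a-h,r\rangle+2\lambda M\langle e,r\rangle .$$

By Lemma 4.2(a), (b) and (10), the four terms on the right are at most

$$-\tfrac12M\lambda N\rho^2,\qquad4\lambda N\rho+N\lambda/M,\qquad4\lambda N\rho,\qquad3M,$$

respectively. For the last one we used $\|r_t\|\le2/(3\lambda)$. Substituting in (11) and adding Lemma 4.2(c), we obtain

$$E\{Y_N\}\le N\Big(-\frac{M\lambda}2\rho^2+44\lambda\rho+\frac{7\lambda}M\Big)+9M .$$

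The maximum over $\rho$ of the expression in parentheses is $975\lambda/M$. **Q.E.D.**

These lemmas use nothing about the initial state except $x_0\in X$ and $\|g_p(0)\|\le1$. Hence they also hold, conditionally on $\mathcal F_{k\sigma}$, for the run that starts at time $k\sigma$.

**Proof of Props. 2.1(a) and 3.1(a):** We have

$$M\,E\{\min\{N,Y_N\}\}\le N\min\{M,1000\Lambda_\sigma\}+9M^2 .$$

This follows from Lemma 4.3 if $\Lambda_\sigma\le M$, and is immediate otherwise. Take expectations in Lemma 4.1, where the last sum has mean zero. Dividing by $N$ and restoring the units gives the result. **Q.E.D.**

**Proof of Prop. 2.1(b):** The first inequality is clear. Under the cyclic rule, the last sum in Lemma 4.1 vanishes. It is therefore enough to show that, when $\Lambda_m\le M$,

$$\limsup_{N\to\infty}Y_N/N\le1000\Lambda_m/M\qquad\text{with probability 1.}$$

Fix a multiple $L$ of $m$. The increments $Y_{(k+1)L}-Y_{kL}$ are bounded in absolute value by $2L$. By Lemma 4.3, their conditional means given $\mathcal F_{kL}$ are at most $1000L\Lambda_m/M+9M$. Averages of bounded martingale differences tend to zero with probability 1, and $|Y_{t+1}-Y_t|\le2$. Hence

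$$\limsup_{N\to\infty}Y_N/N\le1000\Lambda_m/M+9M/L .$$

Let $L\to\infty$, apply Lemma 4.1, and take the infimum over $y\in X$. **Q.E.D.**

**Proof of Prop. 3.1(b):** Let $Z=\liminf_tf(x(t))-f^*\ge0$. Apply part (a) from time $k$ on, use Fatou's lemma, and take the infimum over $y$. This gives $E\{Z\mid\mathcal F_k\}\le m\alpha C^2\Gamma_1$ for every $k$. By Lévy's upward theorem, $E\{Z\mid\mathcal F_k\}\to Z$ with probability 1. **Q.E.D.**

## 5. Proof of the Lower Bound

We take all components equal to a single function $\varphi$ whose minimum over $X$ is 0, so the selection rule plays no role. By scaling, we may take $\alpha=1$ and $C=4$. It suffices to give an example for whichever of $M^{2/3}$, $\epsilon M$, $\sqrt{M\delta}$, $\delta$ is largest. Throughout, $M$ is sufficiently large.

As in the constructions of Bassily, Feldman, Guzmán, and Talwar [4] and Koren et al. [6], we use points of nondifferentiability to push the iterate along chosen coordinates. Here the error arises because pending subgradients continue to push a coordinate after they have ceased to be valid.

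Except for the simple example that yields the term $\delta$, the examples have the following common structure. Let $K=M^2$. The set $X$ is a box with a corner at the origin, so the projection clips each coordinate. The function $\varphi$ contains the term $\gamma\mathbf 1'x$, where $\gamma>0$ and $\mathbf 1$ is the vector of ones.

We call $h(t)$ the *job* started at step $t$, and we call a job *plain* if it equals $\gamma\mathbf 1$. The state is *clean* if $x=0$ and all pending jobs are plain. The run consists of *rounds*. A round starts in the clean state and carries out a prescribed program of fixed length. It ends at the first return to the clean state after the program is complete.

The rounds are independent and identically distributed. By the renewal–reward theorem, the time average of $\varphi(x(t))$ converges, with probability 1 and in the mean, to

$$\frac{E\{\text{sum of }\varphi(x(t))\text{ over a round}\}}{E\{\text{length of a round}\}}. \tag{12}$$

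When analyzing one round, we may suppose that no later round is started.

We use two elementary facts about the reports. Under uniform reporting, the mean time until every processor has reported is $M\sum_{i=1}^M1/i\le K$. A job that reports with conditional probability at least $1/M$ at each step survives $\lfloor K/4\rfloor$ steps with probability at most $e^{-M/5}$.

**Lemma 5.1:** Let $\zeta$ be a coordinate with range $[0,\beta]$. Suppose that at each step it changes by $-\gamma$ plus a nonnegative increment, and is then clipped. Suppose that the increments total at least $\beta$ within some interval of at most $\beta/(2\gamma)$ steps of a round. Then the sum of $\gamma\zeta$ over the round is at least $\beta^2/8$.

**Proof:** During the interval, $\zeta$ either reaches $\beta$ or gains at least $\beta/2$. It then falls by at most $\gamma$ per step, and it is zero at the end of the round. The sum is thus at least $\sum_{i\ge0}\gamma\max\{0,\beta/2-i\gamma\}\ge\beta^2/8$. **Q.E.D.**

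**Lemma 5.2:** With exact subgradients and uniform reporting, the ratio (12) can be at least a constant multiple of $M^{2/3}$.

**Proof:** Set

$$q=\lceil16M^{1/3}\rceil,\qquad\ell=\lfloor M^{2/3}\rfloor,\qquad\beta=\frac\ell{2q},\qquad\gamma=\frac\beta K .$$

For large $M$, we have $\beta\ge1$, $\gamma\ell<1/2$, and

$$\ell^2/M\le q/16,\qquad qM/\ell\le17\ell,\qquad q^2\ge256\ell. \tag{13}$$

Let $x=(\eta,\zeta)$ and $X=[0,1]^K\times[0,\beta]^K$, and define

$$\varphi(x)=\max\{0,-\eta_1,\dots,-\eta_K\}+\frac1q\max_{|J|\le q^2}\sum_{s\in J}(\eta_s-\zeta_s)+\gamma\mathbf 1'x,$$

where $J$ ranges over subsets of $\{1,\dots,K\}$, including the empty set. The three terms are convex and nonnegative on $X$. Their Lipschitz constants are at most $1$, $\sqrt2$, and $1$, and $\varphi(0)=0$.

*Choice of subgradients.* Call $s$ *live* if $\eta_s>\zeta_s$. In the second term, choose $J$ to be the set of all live indices if there are at most $q^2$ of them. Otherwise choose $q^2$ live indices with the largest differences, breaking ties by index, and call the step *crowded*. We say that the resulting job *serves* each $s\in J$. When it reports, it contributes $-1/q$ to $\eta_s$ and $+1/q$ to $\zeta_s$.

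In the first term choose the zero subgradient, except in the first $K$ steps of a round. At the $s$th of these steps $\eta_s=0$, and we choose the gradient of $-\eta_s$. Let $t_s$ be the step at which this job reports. Then $s$ becomes live for the first time in the round, with $\eta_s=1-\gamma$ and $\zeta_s=0$. The times $t_s$ are distinct. Let $I_s=\{t_s,\dots,t_s+\ell-1\}$.

*Length of a round.* After the first $K$ steps, wait until every processor has reported. Within $K$ further steps $\eta=0$, and from then on all new jobs are plain. Wait again until every processor has reported. Within another $K$ steps, $\zeta=0$. The mean length of a round is therefore at most $5K$.

*Error in a round.* We discard three groups of indices.

First, at each step of $I_s$, at most $\ell$ jobs serving $s$ are pending. The number of such jobs that report during $I_s$ thus has mean at most $\ell^2/M\le q/16$. Discard $s$ if this number exceeds $q/4$, which has probability at most $1/4$. Otherwise, at every iterate produced during $I_s$,

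$$\eta_s\ge\tfrac34-\gamma\ell>\tfrac14\ge\zeta_s,$$

so $s$ is live throughout $I_s$.

Second, we bound the number of crowded steps. Let $Z_s$ be the total number of jobs that serve $s$ in the round. Once $q$ of them have reported, $\eta_s=0$, and $s$ is not served again. After $2\ell$ of them have been started, and until $q$ have reported, at least $2\ell-q\ge\ell$ are pending. During this period one of them reports with probability at least $\ell/M$ at each step. Hence

$$E\{Z_s\}\le2\ell+qM/\ell\le19\ell .$$

A job started at a crowded step serves $q^2$ indices. By (13), the mean number of crowded steps is therefore at most $19K/256$.

Discard $s$ if more than half of the steps of $I_s$ are crowded. Each step belongs to at most $\ell$ of the intervals $I_s$. The mean number of indices discarded in this way is thus at most $38K/256<K/4$.

Third, discard $s$ if some job started in $I_s$ survives $\lfloor K/4\rfloor$ steps. This has probability at most $\ell e^{-M/5}\le1/4$.

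The mean number of remaining indices is at least $K/4$. Each of them is served by at least $\ell/2$ jobs, all of which report within an interval of at most $\ell+K/4\le K/2=\beta/(2\gamma)$ steps. These jobs contribute at least $\ell/(2q)=\beta$ to $\zeta_s$. Since $\varphi\ge\gamma\sum_s\zeta_s$ on $X$, Lemma 5.1 shows that (12) is at least

$$\frac{(K/4)(\beta^2/8)}{5K}=\frac{\beta^2}{160}.$$

Finally, $\beta/M^{1/3}\to1/32$ as $M\to\infty$. **Q.E.D.**

**Proof of Prop. 3.2:** If the largest term is $M^{2/3}$, use Lemma 5.2. If it is $\delta$, take $X=[0,\delta]$, $\varphi(x)=x$, and $x(0)=\delta$, and let all vectors be zero. Assumption 2.1(b) holds, and $\varphi(x(t))=\delta$ for all $t$.

Otherwise $\delta\le M$, and the largest term $V$ is $\epsilon M$ or $\sqrt{M\delta}$. Put $\ell=\lfloor V/2\rfloor$, so that $V/4\le\ell\le M/2$. Let

$$X=[0,\ell]^K,\qquad\gamma=1/K,\qquad\varphi(x)=\max\{0,-x_1,\dots,-x_K\}+\gamma\mathbf 1'x,$$

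where subscripts now denote coordinates. If $e_s$ is the $s$th unit vector, then $\gamma\mathbf 1-e_s$ satisfies the subgradient inequality at $x\in X$ with error at most $x_s$.

The program consists of $K$ consecutive batches of $\ell$ steps. In batch $s$, start the job $\gamma\mathbf 1-e_s$ whenever $x_s\le\delta$. All other jobs are plain.

If $V=\epsilon M$, choose the reporting processor uniformly among those that do not hold a job of the current batch. This distribution is within $\ell/M\le\epsilon$ of uniform, in the sense of Assumption 2.1(c). It keeps $x_s=0$ throughout batch $s$.

If $V=\sqrt{M\delta}$, use uniform reporting. The mean number of jobs of batch $s$ that report during that batch is at most $\ell^2/M\le\delta/4$. Thus, with probability at least $3/4$, we have $x_s\le\delta$ throughout the batch.

In either case, with probability at least $3/4-\ell e^{-M/5}\ge1/2$, all $\ell$ jobs of batch $s$ equal $\gamma\mathbf 1-e_s$ and report within an interval of at most $\ell+K/4\le\ell K/2$ steps. Lemma 5.1 then applies with $\beta=\ell$.

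The program takes $K\ell$ steps. The pending jobs then clear in mean time at most $K$, and the return to the origin takes at most $K\ell$ further steps. Hence (12) is at least

$$\frac{(K/2)(\ell^2/8)}{3K\ell}=\frac\ell{48}\ge\frac V{192}.$$

In each case, multiplying by $m$ and restoring the units gives the stated bound. **Q.E.D.**
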